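# Observability from arbitrary samples for state-space models whose eigenvalue ratios avoid roots of unity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observable system with $n$ states is determined by $n$ consecutive outputs. We ask how many outputs are needed when their times are arbitrary, as happens when readouts depend on the input or when samples are lost. Suppose the transition matrix is invertible and diagonalizable, and no ratio of distinct eigenvalues is a root of unity. We prove that any $\exp(O(n^{1-c}))$ samples determine the initial state, where $c>0$ is an absolute constant. Equivalently, a simple nondegenerate linear recurrence of order $n$ has at most $\exp(O(n^{1-c}))$ zeros. The best published bound we know, due to Amoroso and Viada, is $\exp(O(n^5\log n))$. The proof combines equidistribution of Galois conjugates with a Diophantine approximation theorem whose cost is polynomial in the degree and the number of variables of an equation, however many monomials it has.

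**Key words.** Observability, state-space models, Mamba, eigenvalues, roots of unity, Hautus lemma, Vandermonde, linear recurrences, zero multiplicity, product theorem

## 1. Introduction

Gracyk (2025) seeks conditions on eigenvalues that make a high-dimensional neural state-space model observable. His condition for Mamba diagonalizes the transition matrix and extracts a Vandermonde matrix from the observability matrix. That argument needs one readout applied at consecutive times. In a selective model, the input decides which readout is used and how far time advances. The relevant matrix is then $(\lambda_i^k)$ with $k$ in an irregular set, and distinct eigenvalues no longer guarantee full rank.

Roots of unity are the obstruction. If $\lambda_1/\lambda_2$ has finite order, two modes can cancel along an infinite arithmetic progression. If no ratio has finite order, the Skolem–Mahler–Lech theorem says that modes cancel at only finitely many times. Bounding that number in terms of $n$ is the zero multiplicity problem of number theory. We give the first subexponential bound for simple recurrences that we are aware of.

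### 1.1 Related work

The role of roots of unity in sampling goes back to Kalman, Ho and Narendra (1963). Babaali and Egerstedt (2005) treat switched readouts, and Jungers, Kundu and Heemels (2018) apply Skolem's theorem to observability under data loss.

For simple recurrences, Evertse, Schlickewei and Schmidt (2002) proved the bound $\exp((6n)^{3n})$. Amoroso and Viada (2009) improved it to $\exp(O(n^5\log n))$. With repeated roots allowed, Schmidt (1999) gave a triply exponential bound and Amoroso and Viada (2011) a doubly exponential one. Bavencoffe and Bézivin (1995) constructed examples with quadratically many zeros.

These upper bounds pass through counts of nondegenerate solutions of linear equations in multiplicative groups. A general count of that kind cannot be subexponential. For prime $n$, permuting the $n$-th roots of unity already gives $(n-1)!$ nondegenerate projective solutions of $z_1+\dots+z_n=0$.

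Our approximation argument follows Faltings and Wüstholz (1994), who combine a law of large numbers with descent through product subvarieties. The weights of monomial bases are those of Evertse and Ferretti (2002). The closest quantitative results are Rémond (2002) for subvarieties of tori and Evertse and Ferretti (2013) for linear forms. Their bounds on the number of exceptional scales are at least exponential in the dimension. Absorbing small coefficients into the unknowns is a standard device; see Corvaja and Zannier (2018).

### 1.2 Contributions

- We bound the zeros of a simple nondegenerate recurrence by $\exp(O(n^{1-c}))$ (Theorem 1).
- We deduce observability from arbitrary samples, and for every input to a selective model with finitely many tokens and commensurable step sizes (Theorem 2 and its corollary).
- We show that polynomial relations along an orbit $\beta^K$, with coefficients of small height, occur at only polynomially many scales of $K$ (Theorem 3). The descent runs on thickened subvarieties, which keeps its constants singly exponential.

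## 2. Preliminaries

### 2.1 Control theory

Let $\overline A\in\mathbb C^{n\times n}$ be invertible. The pair $(C,\overline A)$ is *observable from* $Y\subset\mathbb Z$ if
$$C\overline A^kh=0\ \text{ for all }k\in Y\quad\Longrightarrow\quad h=0 .$$
Ordinary observability is the case $Y=\{0,\dots,n-1\}$. By the Hautus lemma (Hautus, 1969), it holds exactly when $C$ annihilates no eigenvector.

Call $\lambda\in(\mathbb C^\times)^n$ *nondegenerate* if no $\lambda_i/\lambda_j$ with $i\ne j$ is a root of unity. Let $\mathcal Z(n)$ be the supremum of
$$\#\{k\in\mathbb Z: u_1\lambda_1^k+\dots+u_n\lambda_n^k=0\}$$
over nondegenerate $\lambda$ and $u\ne0$. It is nondecreasing in $n$.

### 2.2 Mamba setup

A selective state-space model (Gu and Dao, 2024) with inputs $x_t\in\mathcal X$ has the form
$$h_t=\exp(\Delta(x_t)A)\,h_{t-1}+B(x_t),\qquad y_t=C(x_t)h_t. \tag{1}$$
The input is known, so $B$ plays no role in observability.

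### 2.3 Height setup

In a number field $\mathbb K$, let $|\cdot|_v$ extend the usual absolute values of $\mathbb Q$, and write
$$\int f=\sum_v\frac{[\mathbb K_v:\mathbb Q_v]}{[\mathbb K:\mathbb Q]}f(v).$$
The field may be enlarged at any time. The product formula is $\int\log|x|_v=0$ for $x\neq 0$.

For a nonzero vector put $\|x\|_v=\max_i|x_i|_v$ and $\operatorname{ht}(x)=\int\log\|x\|_v$. For a nonzero number put $\operatorname{ht}(x)=\operatorname{ht}(1,x)=\frac12\int\big|\log|x|_v\big|$. This vanishes only at roots of unity. Products and powers of vectors are taken coordinatewise.

### 2.4 Matrix setup

Let $\lambda$ be algebraic and nondegenerate, and let $Y\subset\mathbb Z$ be finite. Put
$$V(Y)=\operatorname{span}\{\lambda^k:k\in Y\},\qquad \operatorname{rank}Y=\dim V(Y),\qquad Y(t,\ell)=Y\cap[t-\ell,t+\ell].$$
A *null vector* of $Y$ is a vector $u$ with $u\cdot\lambda^k=0$ for all $k\in Y$. We write $U|_\Omega$ for the projection of $U$ to the coordinates in $\Omega$.

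The height of a subspace is the height of its Plücker vector. We use five standard facts about subspaces with at most $n$ coordinates.

**(F1)** Projecting to some of the coordinates, or intersecting with a coordinate subspace, does not increase the height. Up to signs, the new Plücker vector is a subvector of the old one.

**(F2)** A *reduced* basis matrix $E$ of $U$, meaning one that contains an identity block, satisfies $\operatorname{ht}(1,E)\le\operatorname{ht}(U)$. This is Cramer's rule.

**(F3)** $\operatorname{ht}(U\cap U')\le\operatorname{ht}(U)+\operatorname{ht}(U')+n$ (Struppeck and Vaaler, 1990). The term $n$ converts from Euclidean norms.

**(F4)** Partition the coordinates as $I\sqcup I'$. If $\operatorname{ht}(\beta_a/\beta_b)>\operatorname{ht}(U)+\operatorname{ht}(\beta U)$ for all $a\in I$ and $b\in I'$, then $U$ is the direct sum of its parts supported on $I$ and on $I'$. Indeed, passing to $\beta U$ multiplies each entry of a reduced basis matrix by a ratio of coordinates of $\beta$. By (F2), the entries linking $I$ to $I'$ must vanish.

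**(F5)** If $\operatorname{ht}(\lambda_i/\lambda_j)\le H$ on $\Omega$ and $Y\subset[t-\ell,t+\ell]$, then
$$\operatorname{ht}\big(\lambda^{-t}V(Y)|_\Omega\big)\le2n\ell H+n\log n .$$
To see this, divide $\lambda$ by one of its coordinates in $\Omega$ and expand each minor into at most $n!$ monomials.

## 3. Introductory methods

### 3.1 Reduction through the Hautus lemma

Let $\overline A$ be diagonalizable and $(C,\overline A)$ observable. Split $h\ne0$ into its components $h_i$ in the distinct eigenspaces. Then $C\overline A^kh=\sum_i\lambda_i^k\,Ch_i$, and some $Ch_i$ is nonzero. If the distinct eigenvalues are nondegenerate, some coordinate of the output therefore vanishes at no more than $\mathcal Z(n)$ times.

### 3.2 Reduction to algebraic eigenvalues

Suppose $(\lambda_i^k)_{i\le n,\,k\in Y}$ has rank less than $n$, with $Y$ finite. By Noether normalization there is $D_0$ such that each nonzero element of $\mathbb Q[\lambda_1^{\pm1},\dots,\lambda_n^{\pm1}]$ stays nonzero under some homomorphism to a number field of degree at most $D_0$.

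Apply this to $\prod_{i\ne j}(\lambda_i^P-\lambda_j^P)$, where $P$ is a common multiple of the orders of all roots of unity of degree at most $D_0$. The image of $\lambda$ is nondegenerate, and all $n\times n$ minors still vanish. So it suffices to bound $\mathcal Z(n)$ for algebraic $\lambda$ and $u$.

## 4. Theoretical results

All implied constants are absolute.

### 4.1 Observability from arbitrary samples

**Theorem 1.** There are absolute constants $C_0,c_0>0$ such that $\mathcal Z(n)\le\exp(C_0n^{1-c_0})$ for all $n$.

The proof is in the appendix. With Section 3.1 it gives the following.

**Theorem 2.** Let $\overline A$ be invertible and diagonalizable, with no ratio of distinct eigenvalues a root of unity. If $(C,\overline A)$ is observable, then it is observable from every set of more than $\exp(C_0n^{1-c_0})$ integers.

*Remark.* For one output, the hypothesis on ratios is necessary. Suppose $\lambda_1/\lambda_2$ has order $p>1$. A nonzero combination of the two eigenvectors lies in $\ker C$, and it is invisible at all times in $p\mathbb Z$.

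*Corollary.* In (1), let $\mathcal X$ be finite and let each $\Delta(x)$ be a positive integer multiple of $\Delta_0$. Suppose each pair $(C(x),\exp(\Delta_0A))$ satisfies the hypotheses of Theorem 2. Then for every input longer than $|\mathcal X|\exp(C_0n^{1-c_0})$, the outputs determine $h_0$.

Indeed, some token occurs more than $\exp(C_0n^{1-c_0})$ times, and its occurrences have distinct elapsed times.

### 4.2 Short windows

**Lemma 1.** Suppose $Y$ has diameter at most $\ell$ and a nonzero null vector supported in $\Omega$, and suppose $\operatorname{ht}(\lambda_i/\lambda_j)\le H$ on $\Omega$. Then $|Y|\le n^{O(1)}(1+\ell H)$.

### 4.3 Resonant scales

The *scale* of an integer $K\ne0$ is $\lfloor\log_2|K|\rfloor$.

Fix integers $M\ge1000$ and $2\le N\le M$, a vector $\beta\in(\overline{\mathbb Q}^\times)^N$, and $H>0$ with $\operatorname{ht}(\beta_a/\beta_b)\le H$ for all $a,b$. A *weight* is a vector $\chi\in\mathbb R^N$ of the form
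$$\chi_a=\int\varphi(v)\log|\beta_a|_v,\qquad|\varphi|\le1 .$$
It assigns the weight $\chi\cdot\mathbf a$ to the monomial $z^{\mathbf a}$.

Call $K$ *resonant* if $|K|H\ge1$ and there exist a vector $c\ne0$, a weight $\chi$, and forms $G,G'$ such that:

1. $\operatorname{ht}(c)\le M^{-5}|K|H$.
2. $G$ and $G'$ have the same degree, at most $M$, and coefficients in $\{0,\pm1\}$.
3. Every monomial of $G'$ outweighs every monomial of $G$ by at least $H/M$.
4. $G(\beta^Kc)=-G'(\beta^Kc)\ne0$.

The objects $c,\chi,G,G'$ may all depend on $K$.

**Theorem 3.** The resonant integers have at most $M^{O(1)}$ distinct scales.

*Remark.* We use this theorem twice. With linear forms, it cuts a zero set into $n^{O(1)}$ pieces of smaller rank, which alone gives $n^{O(n)}$. With determinants, it shows that two short, distant windows rarely span the same space up to $n^\gamma$ dimensions, for a small constant $\gamma$. Most cuts then lower the rank by $n^\gamma$, so about $n^{1-\gamma}$ cuts suffice.

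## 5. Conclusions and limitations

For diagonalizable observable systems, avoiding roots of unity among eigenvalue ratios gives observability from any subexponentially large set of samples. The bound does not depend on the matrix entries or on the gaps between samples.

The exponent $c_0$ is small, so the bound is not a practical sampling rule. We do not obtain a polynomial bound, although the known examples are only quadratic. The proof does not cover nontrivial Jordan blocks. It concerns exact recovery and gives no estimate of sensitivity to noise.

## Appendix

Throughout, $n$ exceeds a sufficiently large absolute constant. Smaller cases follow by appending eigenvalues with zero coefficients.

### A. Short windows

We use two published results about an algebraic number $\theta\neq 0$ of degree $d$ that is not a root of unity.

- $\operatorname{ht}(\theta)\gg d^{-2}$ (Dobrowolski, 1979).
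- For a fixed $C^1$ function on the Riemann sphere, its mean over the conjugates of $\theta$ differs from its mean on the unit circle by $O\big((\operatorname{ht}(\theta)+\log(2d)/d)^{1/2}\big)$ (Favre and Rivera-Letelier, 2006).

Apply them to $2z/(1+|z|^2)$, which differs from $z/|z|$ by at most $\big|\log|z|\big|$. Let $\sigma$ be a uniformly random complex embedding of a number field containing the data. Since $\mathbb E\big|\log|\sigma\theta|\big|\le2\operatorname{ht}(\theta)$, we obtain
$$\operatorname{ht}(\theta)\le n^{-20}\quad\Longrightarrow\quad\mathbb E\,\frac{\sigma\theta}{|\sigma\theta|}=O(n^{-4}).\tag{2}$$

*Proof of Lemma 1.* By subdividing, it suffices to prove $|Y|\le6n^2$ when $\ell H\le n^{-20}$. Translate so that $Y\subset[0,\ell]$, and let $u$ be the null vector.

By Markov's inequality, with probability $1-O(n^{-13})$ we have $\ell\,\big|\log|\sigma(\lambda_i/\lambda_j)|\big|\le n^{-5}$ for all $i,j\in\Omega$. Put $\zeta_i=\sigma\lambda_i/|\sigma\lambda_i|$ and $a=\sigma u/\|\sigma u\|_2$. On this event, $|\sum_ia_i\zeta_i^k|\le2n^{-9/2}$ for all $k\in Y$.

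The Hermitian matrix
$$\Theta_{ij}=|Y|^{-1}\sum_{k\in Y}(\zeta_i\overline{\zeta_j})^k\qquad(i,j\in\Omega)$$
has unit diagonal, and on this event it has an eigenvalue below $1/2$. Hence $\mathbb E\sum_{i\ne j}|\Theta_{ij}|^2\ge1/5$.

Expand $|\Theta_{ij}|^2$ as a sum over $k,l\in Y$. For $k\ne l$, apply (2) to $\theta=(\lambda_i/\lambda_j)^{k-l}$. This gives $1/5\le n^2/|Y|+O(n^{-2})$. $\square$

### B. Resonant scales

For an irreducible $X\subset\mathbb P^{N-1}$ over $\overline{\mathbb Q}$, let $\operatorname{ht}(X)\ge0$ be its Faltings height for the Fubini–Study metric. The height of a polynomial is that of its coefficient vector. We write $\partial^{\mathbf i}$ for a partial derivative divided by $\mathbf i!$. We quote the following results in weakened form.

**(Q1) Absolute Siegel lemma** (Zhang, 1995, Theorem 5.2; see Gaudron and Rémond, 2017). Suppose a subspace of $\overline{\mathbb Q}^U$, with $U\ge2$, is defined by $L$ linear equations of height at most $\eta$. Then it has a basis whose heights sum to at most $L\eta+(L+U)\log U$.

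**(Q2) Small points** (Zhang, 1995, Theorem 5.2). The points of height at most $\operatorname{ht}(X)+1$ are Zariski dense in $X$.

**(Q3) Bézout inequalities** (Bost, Gillet and Soulé, 1994; Philippon, 1995). Each component of $X\cap X'$ has degree at most $\deg X\deg X'$ and height at most
$$\operatorname{ht}(X)\deg X'+\operatorname{ht}(X')\deg X+O(N^2)\deg X\deg X'.$$
For a nonzero form of degree at most $M$ in at most $M$ variables, with coefficients in $\{0,\pm1\}$, each component of its zero set has height $M^{O(1)}$.

**(Q4) Product theorem** (Faltings, 1991; Evertse, 1995, Theorems 1 and 2). Let $m\ge2$ and $0<\epsilon<1$. There is $\Gamma_0=(mN/\epsilon)^{O(mN)}$ with the following property. Let $P\ne0$ be a form of multidegree $(d_1,\dots,d_m)$ on $(\mathbb P^{N-1})^m$, with $d_j/d_{j+1}\ge\Gamma_0$. Suppose $\partial^{\mathbf i}P(x)=0$ whenever $\sum_j|\mathbf i_j|/d_j<\epsilon$. Then $P$ vanishes on a product of irreducible varieties $X_j'\ni x_j$ with
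$$\deg X_j'\le\Gamma_0,\qquad d_j\operatorname{ht}(X_j')\le\Gamma_0\big(d_1+\operatorname{ht}(P)\big).$$
This is the usual consequence of the cited theorems. One takes nested components through $x$ of the loci of index at least $s\epsilon/(mN+1)$, for $1\le s\le mN$. Two consecutive components coincide, and the theorems apply to that component.

*Proof of Theorem 3.* Dividing by $\beta_1$, assume $\beta_1=1$. It suffices to treat $K>0$, since we may replace $\beta$ by $\beta^{-1}$. Put
$$\delta=M^{-5},\qquad m=M^{12},\qquad\epsilon=M^{-20},\qquad w_v=(\log|\beta_a|_v)_{a\le N}.$$
Then $\int w_v=0$ and $\int\|w_v\|_\infty\le2MH$. Let $\Gamma=\exp(M^{C_1})\ge\Gamma_0$, where $C_1$ is a large absolute constant.

Suppose there are more than $M^{C_3}$ resonant scales. If $C_3$ is large in terms of $C_1$ and $C_2$, we can choose resonant $K_1,\dots,K_m$ with
$$K_{j+1}/K_j\ge\Gamma,\qquad K_1H\ge\exp(M^{C_2}).$$
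The absolute constant $C_2$ is fixed in Step 5.

Let $c_j,\chi_j,G_j,G_j'$ be the data for $K_j$. Put $x_j=\beta^{K_j}c_j$ and $F_j=G_j+G_j'$. Choose $D$ so that every $d_j=D/K_j$ is an integer multiple of $2M^{20}$.

Suppose we have irreducible varieties $X_j$ and numbers $\Lambda,\Xi\ge1$ with
$$x_j\in X_j\subset\{F_j=0\},\qquad\deg X_j\le\Lambda,\qquad d_j\operatorname{ht}(X_j)\le\Xi d_1 .\tag{3}$$
By (Q3), we can start with $\Lambda=\Xi=\Gamma$. We show that some $X_j$ can be made smaller whenever $K_1H\ge\Gamma^2\Xi$.

**Step 1: thickening.** Fix $j$ and drop it from the notation. Let $I^{(T)}$ be the ideal of polynomials whose derivatives of order less than $T$ all vanish on the cone over $X$. Let $\mathcal Q(d,T)$ be the space of forms of degree $d$ modulo $I^{(T)}$.

Counting derivatives at a single point gives
$$\dim\mathcal Q(d,\delta d)\ge\binom{\delta d+N-2}{N-1}\ge(\delta/2)^N\binom{d+N-1}{N-1}.$$
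So $\log\dim\mathcal Q(d,T)$ increases by at most $M\log(2/\delta)$ on $[\delta d,2\delta d]$. Divide this interval into $M^{15}$ steps of length $\epsilon d$. Some step $[T',T]$ has increase at most $1/(4m)$.

Put $\mathcal Q_j=\mathcal Q(d_j,T_j)$ and $\mathcal Q_j'=\mathcal Q(d_j,T_j')$. Let $\mathcal Q$ and $\mathcal Q'$ be their tensor products over $j$, and let $r=\dim\mathcal Q$. The surjection $\mathcal Q\to\mathcal Q'$ has kernel of dimension at most $(1-e^{-1/4})r\le r/4$.

**Step 2: mean weights.** For $w\in\mathbb R^N$, let $\mu_j(w)$ be the least mean of $w\cdot\mathbf a/d_j$ over bases $\{z^{\mathbf a}\}$ of $\mathcal Q_j$ made of monomials. This function is positively homogeneous and $1$-Lipschitz in the maximum norm. We claim
$$\int\mu_j(w_v)\le-\frac{H}{16M^3}.\tag{4}$$

Again drop $j$. Let $f=\deg G$ and $k=d/(2M^2)$, and let $\theta$ be the largest $\chi$-weight of a monomial of $G$. Every monomial of $G^k$ has weight at most $k\theta$. Since $F^T\in I^{(T)}$, we also have
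$$G^k\equiv\sum_{i<T}\binom kiF^i(-G')^{k-i}\pmod{I^{(T)}}.$$
The weights of monomials of degree $f$ differ by at most $2MH$, and $T\le4k/M^3$. So every monomial on the right has weight at least
$$k\theta+kH/M-3MHT\ge k\theta+kH/(2M).$$

Since $G(x)\ne0$, the form $G$ is nonzero on a dense open subset of $X$. Multiplication by $G^k$ therefore embeds $\mathcal Q(d-kf,T)$ in $\mathcal Q(d,T)$.

The Hilbert function $\mathcal H$ of any graded quotient of the polynomial ring satisfies $(s+1)\mathcal H(s+1)\le(s+N)\mathcal H(s)$. To check this, pass to an initial monomial ideal and count the pairs $(z^{\mathbf a},z_iz^{\mathbf a})$ outside it with multiplicity $a_i+1$. It follows that
$$\dim\mathcal Q(d-kf,T)\ge(1-kf/d)^{N-1}\dim\mathcal Q(d,T)\ge\tfrac12\dim\mathcal Q(d,T).$$

In $\mathcal Q(d,T)$, let $\mathcal A_t$ be spanned by the monomials of weight at most $t$, and $\mathcal B_t$ by those of weight greater than $t$. Together they span the whole space. Choose monomial bases of least and greatest total weight greedily. The first has $\dim\mathcal A_t$ elements of weight at most $t$, and the second has $\dim\mathcal B_t$ elements of weight greater than $t$. Their total weights therefore differ by
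$$\int_{\mathbb R}\dim(\mathcal A_t\cap\mathcal B_t)\,dt .$$

As $z^{\mathbf a}$ runs over a monomial basis of $\mathcal Q(d-kf,T)$, the elements $G^kz^{\mathbf a}$ are independent. Each lies in $\mathcal A_t\cap\mathcal B_t$ for an interval of $t$ of length $kH/(2M)$. So the means $b,b'$ of $\mathbf a/d$ over the two greedy bases satisfy $\chi\cdot(b'-b)\ge H/(8M^3)$. By the product formula,
$$\int\mu(w_v)\le\int\min(w_v\cdot b,\,w_v\cdot b')=-\tfrac12\int|w_v\cdot(b'-b)|\le-\tfrac12\chi\cdot(b'-b).$$
This proves (4).

**Step 3: auxiliary polynomials.** Let $\mathcal N=(\delta\mathbb Z)^N\cap[-1,1]^N$. For each $w\in\mathcal N$, take the monomial basis of $\mathcal Q$ that is the product of bases attaining the values $\mu_j(w)$. Keep the monomials with
$$\sum_jw\cdot\mathbf a_j/d_j\le\sum_j\mu_j(w)+\delta m.\tag{5}$$
By Hoeffding's inequality, the proportion discarded is at most $\exp(-\delta^2m/2)\le1/(4|\mathcal N|)$.

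We seek a tuple $\mathbf P=(P_w)_{w\in\mathcal N}$ in which $P_w$ is a combination of the monomials kept for $w$, and all $P_w$ have the same image in $\mathcal Q$. There are at least $|\mathcal N|r-r/4$ unknowns and $(|\mathcal N|-1)r$ equations. The solution space thus has dimension at least $3r/4$, and it embeds in $\mathcal Q$.

By (Q2), the dual of $\mathcal Q_j$ has a basis of derivatives evaluated at points of height at most $\operatorname{ht}(X_j)+1$. Written with tensor products of these functionals, each equation has height at most $m(\Xi+2)d_1$.

In the basis given by (Q1), at least $r/2$ vectors have nonzero image in $\mathcal Q'$. One of them satisfies
$$\operatorname{ht}(\mathbf P)\le2|\mathcal N|\big(m(\Xi+2)d_1+2\log(|\mathcal N|r)\big)\le\Gamma\Xi d_1 .\tag{6}$$
Here we used $\log r\le md_1\log N$.

**Step 4: vanishing at $x=(x_1,\dots,x_m)$.** Let $|\mathbf i_j|<T_j$ for every $j$. Since $x_j\in X_j$, the number $\xi=\partial^{\mathbf i}P_w(x)$ does not depend on $w$.

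At a place $v$, choose $w\in\mathcal N$ within $\delta$ of $w_v/\|w_v\|_\infty$, or any $w$ if $w_v=0$. By (5) and $T_j\le2\delta d_j$, every monomial of $P_w$ satisfies
$$\sum_jK_j\,w_v\cdot(\mathbf a_j-\mathbf i_j)\le D\sum_j\mu_j(w_v)+5\delta mD\|w_v\|_\infty .$$
Consequently
$$\log|\xi|_v\le\log\|\mathbf P\|_v+\sum_j(d_j-|\mathbf i_j|)\log\|c_j\|_v+D\sum_j\mu_j(w_v)+5\delta mD\|w_v\|_\infty,$$
with an additional term $md_1\log(2N)$ at archimedean places.

If $\xi\ne0$, then integrating and using (4) and (6) gives$$0\le\Gamma\Xi d_1+md_1\log(2N)+mDH\Big(\delta+10M\delta-\frac1{16M^3}\Big).$$
The bracket is at most $-1/(32M^3)$, and $D=K_1d_1$. This is impossible when $K_1H\ge\Gamma^2\Xi$. So $\xi=0$.

**Step 5: descent.** Fix any $w$. Because $P_w$ is nonzero in $\mathcal Q'$, some derivative $\partial^{\mathbf i}P_w$ with all $|\mathbf i_j|<T_j'$ is not identically zero on $\prod_jX_j$. Restore its multidegree to $(d_j)$ by multiplying by coordinates that do not vanish at $x$. Call the result $P$.

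Then $P$ is not identically zero on $\prod_jX_j$, and $\operatorname{ht}(P)\le2\Gamma\Xi d_1$. Since $T_j-T_j'=\epsilon d_j$, Step 4 shows that $P$ satisfies the hypothesis of (Q4).

Let $X'_j$ be the resulting varieties. As $P$ vanishes on their product, $X_j\not\subset X_j'$ for some $j$. Replace this $X_j$ by a component of $X_j\cap X_j'$ through $x_j$. Its dimension drops. By (Q3), condition (3) holds with $(\Lambda,\Xi)$ replaced by $(\Gamma\Lambda,\Gamma^3\Lambda\Xi)$.

Over $mN$ repetitions, $\Xi$ stays below $\Gamma^{O(m^2N^2)}=\exp(M^{O(1)})$. Choose $C_2$ so that $K_1H\ge\Gamma^2\Xi$ throughout. Then $\sum_j\dim X_j$ drops $mN$ times, which is impossible. $\square$

### C. Lowering the rank by one

A *shell* about $k_0$ is a set $\{k:K\le|k-k_0|<2K\}$, where the radius $K$ is a power of two.

**Lemma 2.** Let $Y_0\subset[k_0-\ell,k_0+\ell]$ be nonempty, with $\ell\ge1$, and let $u\ne0$ be a null vector of $Y_0$ of minimal support. There is a nonzero vector $u'$, supported on at most half of the support of $u$, such that
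$$\{k:\ |k-k_0|\ge\ell,\ \ u\cdot\lambda^k=0,\ \ u'\cdot\lambda^k\ne0\}$$
meets at most $n^{O(1)}$ shells about $k_0$.

*Proof.* Let $\Omega$ be the support of $u$, and let $H=\operatorname{ht}(\lambda_a/\lambda_b)>0$ be the largest height of a ratio on $\Omega$. By minimality, $V(Y_0)|_\Omega$ is the hyperplane annihilated by $u$. So (F5) gives
$$\operatorname{ht}(\lambda^{k_0}u)\le2n\ell H+n\log n.\tag{7}$$

Take $\beta=\lambda|_\Omega$ and $\varphi(v)=\operatorname{sign}\log|\lambda_a/\lambda_b|_v$. Then $\chi_a-\chi_b=2H$, so the sorted coordinates of $\chi$ have a gap of at least $H/n$. Let $G$ and $G'$ be the sums of the variables below and above the gap. Let $u'$ be the restriction of $u$ to the smaller of these two groups.

Let $k$ be in the stated set, with $K=k-k_0$. If $|K|\ge n^8\max(\ell,1/H)$, then (7) shows that $K$ is resonant, with $M=n$ and $c=\lambda^{k_0}u$. Theorem 3 bounds the number of these shells. Lemma 1 bounds the number of points with $|K|<n^8/H$. The range $\ell\le|K|<n^8\ell$ meets $O(\log n)$ shells. $\square$

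**Lemma 3.** If $2\le\operatorname{rank}Y<n$, then $Y$ is a union of $n^{O(1)}$ sets of smaller rank.

*Proof.* Take a nonzero null vector $u$ of $Y$ with minimal support $\Omega$, and define $H$ as above. Nondegeneracy and $|Y|\ge2$ give $|\Omega|\ge3$.

Call a subset of $Y$ *full* if its null vectors supported in $\Omega$ are all multiples of $u$. A subset that is not full has smaller rank. The set $Y$ is full, and no single point is.

Choose $k_0\in Y$ and $\ell\ge1$ with $Y(k_0,\ell)$ full and $\ell$ as small as possible. No subset of diameter less than $\ell$ is full. Hence $Y(k_0,2n^3\ell)$ is covered by $O(n^3)$ sets that are not full.

Apply Lemma 2 to $Y(k_0,\ell)$ and $u$. The points of $Y$ with $u'\cdot\lambda^k=0$ form one set that is not full. The remaining points lie in $n^{O(1)}$ shells of radius $K\ge n^3\ell$.

If $KH\le n^2$, such a shell contains $n^{O(1)}$ points of $Y$, by Lemma 1. Otherwise, cut it into $O(n^3)$ pieces of diameter at most $K/n^3$. If a piece containing $k_1$ were full, then (7) at both $k_0$ and $k_1$ would give
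$$KH\le|k_1-k_0|H\le\operatorname{ht}(\lambda^{k_0}u)+\operatorname{ht}(\lambda^{k_1}u)\le4KH/n^2+2n\log n .$$
This contradicts $KH>n^2$. $\square$

Iterating Lemma 3 shows that $\mathcal Z(n)$ is finite.

### D. Lowering the rank by a power of $n$

Let $\gamma\in(0,1/10)$ be an absolute constant, chosen small in Lemma 5. Put
$$g=\lfloor n^{1/2}\rfloor,\qquad q=\lfloor n^\gamma\rfloor .$$
Call $Y$ *reducible* if it has a nonzero null vector with at least $g$ zero coordinates. A reducible set has at most $\mathcal Z(n-g)$ elements. An irreducible set has rank at least $n-g$.

Throughout this section, fix an irreducible finite set $Z$ with $\operatorname{rank}Z\le n-n^{2/5}$.

At each place, let $w_i(v)$ be $\log|\lambda_i|_v$ minus a median of these $n$ logarithms. Put $\rho_i=\int|w_i|$. Since $\operatorname{ht}(\lambda_i/\lambda_j)=\frac12\int|w_i-w_j|$, we have
$$\tfrac12|\rho_i-\rho_j|\le\operatorname{ht}(\lambda_i/\lambda_j)\le\tfrac12(\rho_i+\rho_j).\tag{8}$$
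Renumber so that $\rho_1\le\dots\le\rho_n$, and rescale so that $\lambda_1=1$. Write $[j]=\{1,\dots,j\}$.

Let $J$ be the set of indices that occur as the last nonzero position of a null vector of $Z$. For $j\in J$, fix such a vector $u^{(j)}$. Then $|J|\ge n^{2/5}$, and irreducibility gives $J\subset(n-g,n]$.

Put $\ell_*=1/\rho_{\min J}$, which is finite by (8). Lemma 1, applied to $u^{(\min J)}$, gives
$$|Z(t,\ell)|\le n^{O(1)}(1+\ell/\ell_*).\tag{9}$$
For $j\in J$, $\ell\ge\ell_*$ and $Y\subset[t-\ell,t+\ell]$, (F5) gives
$$\operatorname{ht}\big(\lambda^{-t}V(Y)|_{[j]}\big)\le n^2\ell\rho_j.\tag{10}$$

A *separated pair* consists of an irreducible $Y\subset Z$, subsets $Y_1,Y_2\subset Y$, and integers $t_1,t_2$. With $K=t_2-t_1$, we require for $a=1,2$ that
$$\operatorname{rank}Y_a\ge\operatorname{rank}Y-q,\qquad Y_a\subset Y(t_a,n^{-10}|K|),\qquad|K|\ge n^{10}\ell_* .$$
Let $\mathcal E$ be the set of scales of the integers $K$ that occur in this way.

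**Lemma 4.** If a separated pair exists, then some $S_0\subset J$ with $|S_0|=4q+1$ has all its values $\rho_j$ within a factor of two.

*Proof.* For the given pair, put
$$U_{a,j}=V(Y_a)|_{[j]},\qquad W_j=U_{1,j}\cap U_{2,j},\qquad f(j)=\dim(U_{1,j}/W_j)+\dim(U_{2,j}/W_j).$$
For $j'<j$, projection maps $U_{a,j}/W_j$ onto $U_{a,j'}/W_{j'}$. So $f$ is nondecreasing, and $f(n)\le2q$.

Suppose $j'<j$ lie in $J$, with $\rho_j\ge n^{10}\rho_{j'}$ and $f(j)=f(j')$. Then for both values of $a$, the space $W_j$ is the preimage of $W_{j'}$ in $U_{a,j}$.

Both $Y_1$ and $Y_2$ lie within $2|K|$ of $t_a$. So (10) and (F3) give
$$\operatorname{ht}(\lambda^{-t_a}W_{j'})\le4n^{-8}|K|\rho_j+n.$$
Applying (10) to $U_{a,j}$ and using (F3) again gives
$$\operatorname{ht}(\lambda^{-t_a}W_j)\le n^{-7}|K|\rho_j\qquad(a=1,2).$$

Some $i\in[j',j)$ has $\rho_{i+1}-\rho_i\ge\rho_j/(2n)$. By (8) and (F4), the space $W_j$ splits across $[i]$ and $(i,j]$. Therefore the restriction of $u^{(j)}$ to $(i,j]$ annihilates $W_j$, and hence $W_n$. This vector is supported in $(n-g,n]$, and its last nonzero position is $j$.

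Vectors obtained in this way for distinct $j$ are independent. No nonzero combination of them annihilates $V(Y)$, because $Y$ is irreducible. Since $W_n$ has codimension at most $2q$ in $V(Y)$, there are at most $2q$ such $j$.

Now consider a chain in $J$ along which $\rho_j$ grows by a factor of at least $n^{10}$ at each step. It has at most $2q$ steps where $f$ increases and at most $2q$ other steps. So the values $\rho_j$ for $j\in J$ lie in $O(q\log n)$ dyadic intervals. The claim follows because $q^2\log n=o(|J|)$. $\square$

**Lemma 5.** If $\gamma$ is small enough, then $|\mathcal E|\le n^{2/5}$.

*Proof.* Assume $\mathcal E\ne\emptyset$, and fix $S_0$ from Lemma 4. Put
$$\Omega=[\max S_0],\qquad H=\rho_{\max S_0},\qquad p=2q+1,\qquad L=p^2,\qquad M=20L^4 .$$
Draw $i_1,\dots,i_L$ independently and uniformly from $[n-g]$.

Introduce variables $z_{i,l}$ for $i\in S_0\cup\{i_1,\dots,i_L\}$ and $1\le l\le2p$. Set $\beta_{i,l}=1$ for $l\le p$, and $\beta_{i,l}=\lambda_i$ for $l>p$. There are at most $M$ variables, and ratios of coordinates of $\beta$ have height at most $H$.

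We show that for each separated pair, $K$ is resonant for this random $\beta$ with probability at least $1/2$. The law of $\beta$ does not depend on the pair. Averaging Theorem 3 then gives $|\mathcal E|\le2M^{O(1)}=q^{O(1)}$, which suffices for small $\gamma$.

**Step 1: a good sample.** Fix a pair and let $V=V(Y)|_\Omega$. The coordinates in $[n-g]$ are independent on $V$, by irreducibility. The coordinates in $\Omega\setminus J$ determine each vector of $V$, because of the relations $u^{(j)}$. Choose a basis $R$ of coordinates with $[n-g]\subset R\subset\Omega\setminus J$, and write
$$x|_{S_0}=\sum_{i\in R}x_i\psi_i\qquad(x\in V).$$
A nonzero linear form on $\overline{\mathbb Q}^{S_0}$ turns this identity into a nonzero null vector of $Y$. The form therefore vanishes on fewer than $g$ of the $\psi_i$.

Call $j\in S_0$ and $i\in[n-g]$ *far* if $\operatorname{ht}(\lambda_j/\lambda_i)\ge H/20$. With probability at least $1/2$, both of the following hold.

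(a) Each $j\in S_0$ is far from at least $L/25$ of the draws.

(b) For every $S\subset S_0$ of size $p$, the vectors $\psi_{i_l}|_S$ from any $\lceil L/50\rceil$ draws span $\overline{\mathbb Q}^S$.

For (a), the median property shows that at each place, at least $n/2-g$ indices $i\le n-g$ have $|w_j-w_i|\ge|w_j|$. So the mean of $\operatorname{ht}(\lambda_j/\lambda_i)$ is at least $0.24\rho_j\ge0.12H$. Each value is at most $H$, so a draw is far from $j$ with probability at least $0.07$. Hoeffding's inequality and a union bound show that (a) fails with probability $o(1)$.

For (b), fix $S$ and the positions of the draws. While the span is proper, a new draw fails to enlarge it with probability at most $2n^{-1/2}$. Failure to span requires at least $L/50-p\ge L/100$ such events. A union bound shows that (b) fails with probability at most $8^L(2n^{-1/2})^{L/100}=o(1)$.

**Step 2: a separating weight.** Fix a sample satisfying (a) and (b). There are at most $L^2$ far pairs $(j,i)$ with $i$ among the draws. Put
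$$\varphi=L^{-2}\sum_{(j,i)}\xi_{ji}\operatorname{sign}(w_j-w_i),\qquad\chi_i=\int\varphi\log|\lambda_i|_v,$$
where the $\xi_{ji}$ are independent and uniform in $[-1,1]$.

For a far pair, the coefficient of $\xi_{ji}$ in $\chi_j-\chi_i$ is at least $H/(10L^2)$. So $|\chi_j-\chi_i|<H/M$ has probability at most $1/(2L^2)$. Fix $\varphi$ so that this happens for no far pair.

Let $j\in S_0$ have the median value of $\chi$. By (a), after replacing $\varphi$ by $-\varphi$ if necessary, at least $L/50$ draws have $\chi_i\ge\chi_j+H/M$. Take a set $S\subset S_0$ of size $p$ on which $\chi\le\chi_j$. By (b), those draws contain a set $I$ of $p$ indices for which the vectors $\psi_i|_S$ form a basis. Thus
$$\min_I\chi\ge\max_S\chi+H/M.\tag{11}$$
Moreover, the $p$-dimensional space $V^I=\{x\in V:x|_{R\setminus I}=0\}$ projects isomorphically to both $\overline{\mathbb Q}^I$ and $\overline{\mathbb Q}^S$.

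**Step 3: a vanishing determinant.** The spaces $U_a=V(Y_a)|_\Omega\cap V^I$ have dimensions $p_a\ge p-q$. Since $p_1+p_2>p$, they intersect nontrivially.

Let $E_a$ be a reduced basis matrix of $\lambda^{-t_a}U_a$. By (F1), (F2) and (10),
$$\operatorname{ht}(1,E_a)\le n^{-8}|K|H .$$
The columns of $[\,E_1\mid\operatorname{diag}(\lambda^K)E_2\,]$ are linearly dependent. Choose $p_1$ rows $I'\subset I$ on which $E_1$ is invertible, and $p_2$ rows $S'\subset S$ on which $E_2$ is invertible. The square submatrix on the rows $I'\cup S'$ has determinant zero.

This determinant is a form of degree at most $2p$, with coefficients in $\{0,\pm1\}$, evaluated at $\beta^Kc$. Here $c$ lists the entries of $E_1$ and $E_2$ in these rows, with zeros for unused variables. Taking $\gamma$ small enough that $M\le n$, we have
$$\operatorname{ht}(c)\le2n^{-8}|K|H\le M^{-5}|K|H.$$

Under the weight defined by $\varphi$, a monomial has weight $\sum_{i\in T}\chi_i$, where $T$ is the set of rows it uses in the last $p_2$ columns. Let $G$ collect the terms with $T=S'$, and let $G'$ collect the rest. By (11), the monomials of $G'$ outweigh those of $G$ by at least $H/M$. Up to sign, $G(\beta^Kc)$ is a product of two nonzero determinants. So $K$ is resonant. $\square$

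For $Y\subset Z$, put
$$\tau(Y)=\#\{s\in\mathcal E:2^s\le\operatorname{diam}Y\}.$$

**Lemma 6.** Every irreducible $Y\subset Z$ is a union of $n^{O(1)}$ sets, each of which is reducible, or has smaller $\tau$, or has rank less than $\operatorname{rank}Y-q$.

*Proof.* Call a subset of $Y$ *rich* if its rank is at least $\operatorname{rank}Y-q$. Choose $k_0\in Y$ and $\ell_0$ with $Y(k_0,\ell_0)$ rich and $\ell_0$ as small as possible. No subset of diameter less than $\ell_0$ is rich. Put $\ell=\max(\ell_0,\ell_*)$.

First consider $Y(k_0,2n^{10}\ell)$. If $\ell=\ell_0$, it is covered by $O(n^{10})$ sets that are not rich. Otherwise it has $n^{O(1)}$ points by (9), and single points are reducible.

Next we bound the number of shells. As $K'$ runs through the powers of two, the increasing spaces $V(Y(k_0,K'))$ take at most $n$ values. For each value, apply Lemma 2 to $Y(k_0,K')$ at the first $K'$ where that value appears. Set aside the points of $Y$ with $u'\cdot\lambda^k=0$. They form at most $n$ reducible sets.

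Let $k$ be a remaining point in the shell of radius $K$, and let $K'\le2K$ be where $V(Y(k_0,2K))$ first appears. The corresponding $u$ satisfies $u\cdot\lambda^k=0$. Either $K'=2K$, which accounts for at most $n$ shells, or $|k-k_0|\ge K'$ and Lemma 2 applies. So it remains to cover $n^{O(1)}$ shells that meet $Y$, each of radius $K=2^s\ge n^{10}\ell$.

If $s\in\mathcal E$, split the shell into its two sides. Each side has diameter less than $K\le\operatorname{diam}Y$, so its intersection with $Y$ has smaller $\tau$.

If $s\notin\mathcal E$, cut its intersection with $Y$ into $O(n^{10})$ pieces of diameter at most $n^{-10}K$. A rich piece would form a separated pair of scale $s$ with $Y(k_0,\ell)$, taking $t_1=k_0$ and $t_2$ in the piece. So no piece is rich. $\square$

### E. Proof of Theorem 1

Take a finite set with a nonzero null vector. By $\lceil n^{2/5}\rceil$ rounds of Lemma 3, it is a union of $n^{O(n^{2/5})}$ sets of rank at most $n-n^{2/5}$.

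For each irreducible set $Z$ among these, apply Lemma 6 repeatedly to the irreducible pieces. Neither $\tau$ nor the rank increases on passing to a subset. By Lemma 5, $\tau$ can decrease at most $n^{2/5}$ times. Irreducible pieces have rank between $n-g$ and $n$, so along a chain of them the rank can drop by more than $q$ at most $g/q$ times.

The original set is therefore a union of $n^{O(n^{2/5}+g/q)}$ reducible sets. Since $\gamma<1/10$, this gives
$$\log\mathcal Z(n)\le\log\mathcal Z(n-g)+O(g\,n^{-\gamma}\log n).$$
Now $g\,n^{-\gamma}\le\int_{n-g}^nx^{-\gamma}\,dx$. Iterating down to an absolute constant, where $\mathcal Z$ is finite, yields
$$\log\mathcal Z(n)=O(n^{1-\gamma}\log n).$$
Theorem 1 follows with $c_0=\gamma/2$. $\square$
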